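\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\borel}{\mathcal{B}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\sys}{\mathbf{s}}
\newcommand{\syt}{\mathbf{t}}
\newcommand{\Wass}{\mathbf{W}}
\newcommand{\Cpl}{\mathfrak{W}}
\newcommand{\cv}{\mathfrak{v}}
\newcommand{\cw}{\mathfrak{w}}
\newcommand{\evm}{\mathfrak{m}^{\lambda}_{\rho,\OT}}
\newcommand{\logm}{\ell_{\rho,\OT}}
\newcommand{\Lrho}{\mathcal{L}_{\rho}}
\newcommand{\sat}[2]{\llbracket #1 \rrbracket_{#2}}
\newcommand{\target}[1]{\mathbf{target}(#1)}
\newcommand{\brink}[1]{\mathbf{brink}(#1)}
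\newcommand{\until}[3]{#1~\mathcal{U}^{#2}~#3}

\begin{document}

\title{A Short and Elementary Proof that EvTL Characterises the Symmetrised Evolution Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Evolution Temporal Logic (EvTL) of Castiglioni, Loreti and Tini measures how robustly a stochastic system meets requirements on its transient distributions.
Its main theorem concerns a fixed penalty function and formulae evaluated on a finite set of observation times.
It says that the largest gap between the robustness values of two systems equals their symmetrised evolution distance.
We give a self-contained proof of about one page.
Soundness is a single one-sided inequality, proved with no case distinction within any clause of the semantics.
The triangle inequality for the underlying Wasserstein hemimetric, which the original proof imports, is obtained from a finite sum of product measures.
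The argument uses no disintegration, duality or optimal coupling, and it applies to any measurable data space with measurable penalties in $[0,1]$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When software interacts with an uncertain environment, the data held by the system at a given step are random.
Its behaviour can then be described by an \emph{evolution sequence}, which lists the distribution of the data at each step~\cite{CLT23}.
Two such sequences can be compared directly, by the \emph{evolution metric}, or through the requirements that they satisfy.
Castiglioni, Loreti and Tini~\cite{CLT22} designed the \emph{Evolution Temporal Logic} (EvTL) so that the two comparisons agree.
\begin{quote}
\emph{Our aim is to derive this agreement from the definitions by a shorter and more elementary argument.}
\end{quote}

\subsection*{The characterisation theorem.}

Fix a penalty function $\rho$, a finite set $\OT$ of observation times and a discount function $\lambda$.
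They determine the evolution metric $\evm$, which is not symmetric.
Let $\Lrho$ be the set of formulae whose atoms use $\rho$, and let $\sat{\varphi}{\sys,\tau}$ be the robustness of $\varphi$ on the system $\sys$ at time $\tau$.
Formulae and their subformulae are evaluated at times in $\OT$.
Theorem~1 of~\cite{CLT22} states that
\[
\sup_{\varphi\in\Lrho,\ \tau\in\OT}
\bigl|\sat{\varphi}{\sys_1,\tau}-\sat{\varphi}{\sys_2,\tau}\bigr|
=
\max\bigl\{\evm(\sys_1,\sys_2),\evm(\sys_2,\sys_1)\bigr\}.
\]
The inequality $\le$ is called \emph{soundness}, and $\ge$ is called \emph{completeness}.

\subsection*{A simpler proof.}

The original proof has two substantial parts.

The first is an induction on formulae that bounds an absolute value~\cite[Appendix~B]{CLT22}.
It splits according to which system has the larger robustness, and again according to which argument realises a maximum or a minimum.
For the until operator it also selects and tracks extremal time instants.
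We carry instead the inequality $x\le y+\varepsilon$, for both orders of the two systems.
Negation exchanges the two orders, while maxima and minima preserve the inequality.
All the subcases and selections disappear.

The second is the triangle inequality for the Wasserstein hemimetric, which is quoted from~\cite{FR18}.
The textbook route to such inequalities glues two couplings along their common marginal, by disintegration of measures.
Exact gluing is unnecessary here, since the cost sees a data state only through its penalty.
It suffices that the two middle states have penalties within $1/n$ of each other, and a finite sum achieves this.

Completeness is short in both proofs: we keep the witness of~\cite{CLT22} and set its threshold to zero.
The devices above have classical precedents, which are credited in Section~\ref{sec:conclusion}.

\subsection*{Summary of contributions.}

In the setting just described:
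\begin{enumerate}
\item We prove the whole characterisation (Theorem~\ref{thm:main}), including the triangle inequality behind it, using only product measures and basic properties of the integral.
The data space need only be measurable, and the penalties measurable with values in $[0,1]$.
\item By omitting one line of the proof, we find that the negation-free formulae characterise $\evm$ itself, without symmetrisation (Corollary~\ref{cor:directed}).
\end{enumerate}
The logical argument is in Section~\ref{sec:logic}, and the one measure-theoretic step is in the Appendix.

\section{Background}
\label{sec:background}

\paragraph{Distributions}
Let $(\D,\borel)$ be a measurable space.
We write $\Delta(\D)$ for its set of probability measures, or \emph{distributions}, and $\delta_x$ for the point mass at $x$.
Powers of $\D$ carry the product $\sigma$-algebra.
The symbol $\otimes$ denotes the product of finite measures, and $\mu|_A$ is the measure $B\mapsto\mu(A\cap B)$.

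\paragraph{The Wasserstein lifting}
A \emph{hemimetric} is a non-negative function $d$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$.
A \emph{coupling} of $\mu,\nu\in\Delta(\D)$ is a distribution on $\D^2$ with first marginal $\mu$ and second marginal $\nu$.
The set $\Cpl(\mu,\nu)$ of couplings is non-empty, as it contains $\mu\otimes\nu$.
For a measurable $m\colon\D^2\to[0,1]$, put
\[
\Wass(m)(\mu,\nu)=\inf_{\cw\in\Cpl(\mu,\nu)}\int m\,\mathrm{d}\cw\ \in[0,1].
\]

\paragraph{Maxima and minima}
Robustness values lie in $[-1,1]$, so we set $\max\emptyset=-1$ and $\min\emptyset=1$.
If $\varepsilon\ge0$ and $x_i\le y_i+\varepsilon$ for all $i$ in a finite set $I$, then
\begin{equation}
\label{eq:minmax}
\max_{i\in I}x_i\le\Bigl(\max_{i\in I}y_i\Bigr)+\varepsilon
\qquad\text{and}\qquad
\min_{i\in I}x_i\le\Bigl(\min_{i\in I}y_i\Bigr)+\varepsilon .
\end{equation}
This is trivial for $I=\emptyset$.
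Otherwise it holds because both operations are monotone and commute with adding a constant.

\section{The model and the evolution metric}
\label{sec:metric}

Fix a measurable space $(\D,\borel)$, the \emph{data space}.
All we need from a \emph{system} $\sys$ is its \emph{evolution sequence} $\ES_{\sys,0},\ES_{\sys,1},\dots$ of distributions in $\Delta(\D)$.
Fix also a finite non-empty set $\OT\subseteq\mathbb{N}$ of \emph{observation times}, a \emph{discount function} $\lambda\colon\OT\to(0,1]$, and a \emph{penalty function} $\rho$, that is, a measurable map $\rho_\tau\colon\D\to[0,1]$ for each time $\tau$.

The setting of~\cite{CLT22} is a special case.
There, $\D$ is a finite product of compact subsets of $\mathbb{R}$ with its Borel sets, the penalties are continuous, $\lambda$ is non-increasing, and each sequence is generated by a Markov kernel from a point mass.

\begin{definition}[Evolution metric~\cite{CLT22,CLT23}]
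\label{def:metric}
For $\tau\in\OT$, $x,y\in\D$ and $\mu,\nu\in\Delta(\D)$, let
\[
m_\tau(x,y)=\max\{\rho_\tau(y)-\rho_\tau(x),0\},
\qquad
d_\tau(\mu,\nu)=\lambda(\tau)\,\Wass(m_\tau)(\mu,\nu).
\]
The \emph{evolution metric} is
\[
\evm(\sys,\syt)=\max_{\tau\in\OT}d_\tau(\ES_{\sys,\tau},\ES_{\syt,\tau}).
\]
\end{definition}

\begin{proposition}
\label{prop:hemi}
For each $\tau\in\OT$, the function $d_\tau$ is a hemimetric on $\Delta(\D)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hemi}.
\end{proof}

\section{The Evolution Temporal Logic}
\label{sec:logic}

We recall the syntax, the semantics and the logical distance from~\cite{CLT22}.

\begin{definition}[EvTL]
The set $\Lrho$ is generated by the grammar
\[
\varphi::=\top\mid\target{\mu}^{\rho}_{p}\mid\brink{\mu}^{\rho}_{p}\mid\neg\varphi\mid\varphi\vee\varphi\mid\until{\varphi}{[a,b]}{\varphi},
\]
where $\mu\in\Delta(\D)$, $p\in[0,1]$ and $[a,b]$ is an interval in $\OT$.
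\end{definition}

In~\cite{CLT22}, $\mu$ may be specified on only some of the data variables, provided these include all those read by $\rho$.
Such a $\mu$ is regarded as an element of $\Delta(\D)$ by giving the other variables fixed values.

\begin{definition}[Robustness]
\label{def:semantics}
For a system $\sys$ and $\tau\in\OT$, let
\begin{align*}
\sat{\top}{\sys,\tau}&=1,\\
\sat{\target{\mu}^{\rho}_{p}}{\sys,\tau}&=p-d_\tau(\mu,\ES_{\sys,\tau}),\\
\sat{\brink{\mu}^{\rho}_{p}}{\sys,\tau}&=d_\tau(\ES_{\sys,\tau},\mu)-p,\\
\sat{\neg\varphi}{\sys,\tau}&=-\sat{\varphi}{\sys,\tau},\\
\sat{\varphi_1\vee\varphi_2}{\sys,\tau}&=\max\bigl\{\sat{\varphi_1}{\sys,\tau},\sat{\varphi_2}{\sys,\tau}\bigr\},\\
\sat{\until{\varphi_1}{[a,b]}{\varphi_2}}{\sys,\tau}&=
\max_{\tau'\in[\tau+a,\tau+b]}\min\Bigl\{\sat{\varphi_2}{\sys,\tau'},\min_{\tau''\in[\tau+a,\tau')}\sat{\varphi_1}{\sys,\tau''}\Bigr\},
\end{align*}
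where $\tau'$ and $\tau''$ range over observation times.
\end{definition}

The range of $\tau'$ and $\tau''$ is implicit in~\cite{CLT22}, where formulae are evaluated at observable times and $\lambda$ is defined only on $\OT$.
We return to it at the end of this section.

\begin{definition}[EvTL distance]
For systems $\sys_1$ and $\sys_2$, let
\[
\logm(\sys_1,\sys_2)=\sup_{\varphi\in\Lrho,\ \tau\in\OT}\bigl|\sat{\varphi}{\sys_1,\tau}-\sat{\varphi}{\sys_2,\tau}\bigr|.
\]
\end{definition}

Now fix two systems $\sys_1,\sys_2$, and put
\[
P=\{(\sys_1,\sys_2),(\sys_2,\sys_1)\},
\qquad
\varepsilon=\max_{(\sys,\syt)\in P}\evm(\sys,\syt).
\]
Thus $\varepsilon$ is the largest of the finitely many numbers $d_\tau(\ES_{\sys,\tau},\ES_{\syt,\tau})$ with $(\sys,\syt)\in P$ and $\tau\in\OT$.

\begin{lemma}[Soundness]
\label{lem:sound}
Every $\varphi\in\Lrho$ satisfies
\[
\sat{\varphi}{\sys,\tau}\le\sat{\varphi}{\syt,\tau}+\varepsilon
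\qquad\text{for all }(\sys,\syt)\in P\text{ and }\tau\in\OT .
\]
\end{lemma}

\begin{proof}
We use induction on $\varphi$.
For $\top$, $\target{\mu}^\rho_p$ and $\brink{\mu}^\rho_p$, the difference $\sat{\varphi}{\sys,\tau}-\sat{\varphi}{\syt,\tau}$ is, respectively,
\[
0,\qquad
d_\tau(\mu,\ES_{\syt,\tau})-d_\tau(\mu,\ES_{\sys,\tau}),\qquad
d_\tau(\ES_{\sys,\tau},\mu)-d_\tau(\ES_{\syt,\tau},\mu).
\]
By Proposition~\ref{prop:hemi}, each is at most $d_\tau(\ES_{\sys,\tau},\ES_{\syt,\tau})\le\varepsilon$.
The inequality for $\neg\varphi$ and $(\sys,\syt)$ is the inequality for $\varphi$ and $(\syt,\sys)$.
Disjunction and until take maxima and minima of values of their subformulae at times in $\OT$, over index sets that do not depend on the system.
By~\eqref{eq:minmax}, each of these operations preserves the inequality.
\end{proof}

\begin{lemma}[Completeness]
\label{lem:complete}
There are $(\sys,\syt)\in P$, $\tau\in\OT$ and an atomic formula $\varphi\in\Lrho$ such that $\sat{\varphi}{\sys,\tau}-\sat{\varphi}{\syt,\tau}=\varepsilon$.
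\end{lemma}

\begin{proof}
Choose $(\sys,\syt)$ and $\tau$ with $d_\tau(\ES_{\sys,\tau},\ES_{\syt,\tau})=\varepsilon$.
At time $\tau$, the formula $\target{\ES_{\sys,\tau}}^{\rho}_{0}$ has robustness $0$ on $\sys$ and $-\varepsilon$ on $\syt$.
\end{proof}

As $P$ contains both orders, Lemma~\ref{lem:sound} gives $\logm(\sys_1,\sys_2)\le\varepsilon$, and Lemma~\ref{lem:complete} gives equality.
This proves the characterisation.

\begin{theorem}[{\cite[Theorem~1]{CLT22}}]
\label{thm:main}
In the setting of Section~\ref{sec:metric}, with formulae evaluated on $\OT$ as in Definition~\ref{def:semantics}, all systems $\sys_1,\sys_2$ satisfy
\[
\logm(\sys_1,\sys_2)=\max\bigl\{\evm(\sys_1,\sys_2),\evm(\sys_2,\sys_1)\bigr\}.
\]
The supremum defining $\logm$ is attained by an atomic formula.
\end{theorem}

The transfer property~\cite[Corollary~1]{CLT22} can be read off Lemma~\ref{lem:sound}: if $\sat{\varphi}{\sys,\tau}\ge\varepsilon$, then $\sat{\varphi}{\syt,\tau}\ge0$.
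The proof also shows that negation is the only reason to symmetrise.

\begin{corollary}
\label{cor:directed}
Let $\Lrho^{+}$ consist of the formulae of $\Lrho$ without negation.
Under the assumptions of Theorem~\ref{thm:main},
\[
\evm(\sys_1,\sys_2)=\max_{\varphi\in\Lrho^{+},\ \tau\in\OT}\bigl(\sat{\varphi}{\sys_1,\tau}-\sat{\varphi}{\sys_2,\tau}\bigr).
\]
\end{corollary}

\begin{proof}
Repeat the proofs of both lemmas with $P=\{(\sys_1,\sys_2)\}$, so that $\varepsilon=\evm(\sys_1,\sys_2)$.
Only the step for negation used the symmetry of $P$.
\end{proof}

Finally, consider an until window that contains times outside $\OT$.
Definition~\ref{def:semantics} skips those times.
One could instead leave the robustness undefined in that event.
Theorem~\ref{thm:main} holds under this reading too, since the supremum then runs over fewer pairs $(\varphi,\tau)$, which still include all the atomic ones.
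Letting formulae inspect the unobserved times would make the statement false.

\begin{example}
Let $\D=\{0,1,2\}$ and $\OT=\{0,1\}$.
At all times, let the discount be $1$, and let the penalty be $1$ at the state $2$ and $0$ elsewhere.
The deterministic systems with runs $0,1,1,1,\dots$ and $0,1,2,2,\dots$ agree on $\OT$, so both evolution distances vanish.
If the formula $\until{\top}{[1,1]}{\target{\delta_0}^\rho_0}$, evaluated at time $1$, could inspect time $2$, its robustness would be $0$ on the first system and $-1$ on the second.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

We have reduced the characterisation theorem for EvTL to a one-sided induction and a finite gluing formula.
The theorem, and the idea of using a system's own distribution as the target in Lemma~\ref{lem:complete}, are due to Castiglioni, Loreti and Tini~\cite{CLT22}.
Recovering a hemimetric from the functions $d(\mu,\cdot)$ is the principle behind the Fr\'echet--Kuratowski embedding and its asymmetric form in~\cite{Law73}.
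The same three authors report soundness and completeness for the later logic DisTL~\cite{DisTL}.
We rely on the abstract of that paper for this statement, and our comparison of proofs is with~\cite{CLT22}.

The stability of min/max semantics under uniform perturbations is well known.
It underlies the robustness results of Fainekos and Pappas~\cite{FP09} and of Donz\'e and Maler~\cite{DM10}.
De Alfaro, Faella and Stoelinga~\cite{AFS09} give logical characterisations of both symmetric and directed distances on quantitative transition systems, and Corollary~\ref{cor:directed} is in their spirit.
The step~\eqref{eq:minmax} is an instance of the classical fact that monotone maps commuting with the addition of constants are non-expansive in the supremum norm; see Crandall and Tartar~\cite{CT80}.
We claim no novelty for these principles.

They do not by themselves yield Theorem~\ref{thm:main}, because the atoms require Proposition~\ref{prop:hemi}.
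Transport hemimetrics are studied in general by Faugeras and R\"uschendorf~\cite{FR18}.
For Wasserstein metrics, the usual proof of the triangle inequality rests on the gluing lemma~\cite[Lemma~7.6]{Vil03}, and Golse~\cite{Gol23} derives it from Kantorovich duality.
The closest precedent for our Appendix is the work of Cl\'ement and Desch~\cite{CD08}, who avoid the general disintegration theorem on separable metric spaces.
Our formula~\eqref{eq:glue} is the familiar gluing formula for finite spaces (see, e.g.,~\cite{PC19}), applied to bands of penalty values.
Since penalties lie in $[0,1]$, finitely many bands suffice.
Since we keep two middle coordinates, the given couplings are used as they are, and no distribution has to be approximated.

\begin{thebibliography}{99}

\bibitem{AFS09}
L.~de Alfaro, M.~Faella and M.~Stoelinga.
Linear and branching system metrics.
\emph{IEEE Trans. Software Eng.}, 35(2):258--273, 2009.

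\bibitem{CLT22}
V.~Castiglioni, M.~Loreti and S.~Tini.
EvTL: A temporal logic for the transient analysis of cyber-physical systems.
arXiv:2204.13357, 2022.

\bibitem{CLT23}
V.~Castiglioni, M.~Loreti and S.~Tini.
A framework to measure the robustness of programs in the unpredictable environment.
\emph{Log. Methods Comput. Sci.}, 19(3), 2023. arXiv:2111.15319.

\bibitem{DisTL}
V.~Castiglioni, M.~Loreti and S.~Tini.
DisTL: A temporal logic for the analysis of the expected behaviour of cyber-physical systems.
In \emph{ICTCS 2023}, CEUR Workshop Proceedings 3587, 2023.

\bibitem{CD08}
P.~Cl\'ement and W.~Desch.
An elementary proof of the triangle inequality for the Wasserstein metric.
\emph{Proc. Amer. Math. Soc.}, 136:333--339, 2008.

\bibitem{CT80}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
\emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.

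\bibitem{DM10}
A.~Donz\'e and O.~Maler.
Robust satisfaction of temporal logic over real-valued signals.
In \emph{FORMATS 2010}, LNCS 6246, pages 92--106, 2010.

\bibitem{FP09}
G.~E. Fainekos and G.~J. Pappas.
Robustness of temporal logic specifications for continuous-time signals.
\emph{Theoret. Comput. Sci.}, 410(42):4262--4291, 2009.

\bibitem{FR18}
O.~P. Faugeras and L.~R\"uschendorf.
Risk excess measures induced by hemi-metrics.
\emph{Probab. Uncertain. Quant. Risk}, 3, 2018.

\bibitem{Gol23}
F.~Golse.
A duality-based proof of the triangle inequality for the Wasserstein distances.
arXiv:2308.03133, 2023.

\bibitem{Law73}
F.~W. Lawvere.
Metric spaces, generalized logic, and closed categories.
\emph{Rend. Sem. Mat. Fis. Milano}, 43:135--166, 1973.

\bibitem{PC19}
G.~Peyr\'e and M.~Cuturi.
Computational optimal transport.
arXiv:1803.00567, 2018.

\bibitem{Vil03}
C.~Villani.
\emph{Topics in Optimal Transportation}.
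American Mathematical Society, 2003.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:hemi}}
\label{app:hemi}

\begin{proof}
The factor $\lambda(\tau)>0$ plays no role, so we consider $\Wass(m_\tau)$.
The image of $\mu$ under $x\mapsto(x,x)$ is a coupling of cost zero, hence $\Wass(m_\tau)(\mu,\mu)=0$.

For the triangle inequality, take $\cv\in\Cpl(\mu,\nu)$, $\cw\in\Cpl(\nu,\xi)$ and an integer $n\ge1$.
Partition $\D$ into the measurable bands $A_k=\{y:\lfloor n\rho_\tau(y)\rfloor=k\}$, for $0\le k\le n$.
On $\D^4$, with coordinates $(x,y,y',z)$, define
\begin{equation}
\label{eq:glue}
\gamma=\sum_{k:\,\nu(A_k)>0}\frac{\cv|_{\D\times A_k}\otimes\cw|_{A_k\times\D}}{\nu(A_k)} .
\end{equation}
For every $k$, both $\cv|_{\D\times A_k}$ and $\cw|_{A_k\times\D}$ have total mass $\nu(A_k)$.
So the $(x,y)$-marginal of $\gamma$ is $\sum_k\cv|_{\D\times A_k}=\cv$, and likewise its $(y',z)$-marginal is $\cw$.
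In particular, its $(x,z)$-marginal is a coupling of $\mu$ and $\xi$.

Under $\gamma$, the points $y$ and $y'$ lie almost surely in the same band, and then $\rho_\tau(y')-\rho_\tau(y)\le1/n$.
Adding the increments of $\rho_\tau$ along $x,y,y',z$ gives
\[
\rho_\tau(z)-\rho_\tau(x)\le m_\tau(x,y)+\frac1n+m_\tau(y',z).
\]
The right-hand side is non-negative, so it also bounds $m_\tau(x,z)$.
Integrating against $\gamma$, we obtain
\[
\Wass(m_\tau)(\mu,\xi)\le\int m_\tau\,\mathrm{d}\cv+\frac1n+\int m_\tau\,\mathrm{d}\cw .
\]
The infimum of the right-hand side over $\cv$, $\cw$ and $n$ is $\Wass(m_\tau)(\mu,\nu)+\Wass(m_\tau)(\nu,\xi)$.
\end{proof}

\end{document}
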